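# Minimax rates for estimating a finite mixing distribution under dependent Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guha and Roy proved that Newton's predictive recursion remains consistent for weakly dependent observations. They asked for the best possible rate under dependence, and whether it can be attained. We answer these questions for finite mixing distributions in the model behind most of their examples. Independent locations, taking at most $k\ge2$ unknown values in $[-1,1]$, are observed with stationary Gaussian errors of known spectral density. For independent errors the minimax Wasserstein rate is $n^{-1/(4k-2)}$. Suppose that the spectral density is comparable to the $2d$th power of the distance to a finite nonempty set $\Lambda$, with $d\le1$ if $k=2$. We prove that the minimax rate is $n^{-1/\beta+o(1)}$, where
$$\beta=\max\{4k-6,\ \min\{4k-2,\ 2\chi+(2k-2)/d\}\}.$$
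Here $\chi=0$ if some $2k-1$ points of $\Lambda$, with repetition allowed, sum to zero modulo $2\pi$, and $\chi=1$ otherwise. Such zeros can therefore improve the exponent, but by no more than removing one atom would. Predictive recursion with a smooth positive initial density and square summable weights has worst-case risk at least of order $n^{-1/(4k)}$, so it attains none of these rates.

## 1. Introduction

Stochastic approximation solves an equation by correcting a running estimate after each observation. Newton and Zhang [10] applied this idea to mixtures. Given a kernel $p(x\mid\theta)$, an initial density $f_0$ and weights $w_i\in(0,1)$, their predictive recursion (PR) is
$$f_i(\theta)=(1-w_i)f_{i-1}(\theta)+w_i\frac{p(X_i\mid\theta)f_{i-1}(\theta)}{\int p(X_i\mid t)f_{i-1}(t)\,dt}.\tag{1.1}$$
For independent data, Tokdar, Martin and Ghosh [11] proved consistency, and Martin and Tokdar [9] bounded the rate for the fitted marginal. Martin [8] obtained a nearly root-$n$ rate when the support is finite and known.

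Guha and Roy [5] extended consistency and a rate bound to geometrically dependent and $M$-dependent observations. Their Examples 2, 3 and 4(a) have the form
$$X_i=\theta_i+Z_i,\qquad i=1,\dots,n,\tag{1.2}$$
where the $\theta_i$ are i.i.d. with law $F$, and $Z$ is an independent, centred, stationary Gaussian sequence. They close by asking for the best possible rate in dependent cases and for conditions under which it is feasible.

We study this question for the mixing distribution itself, when it has at most $k$ atoms at unknown positions. For independent errors, Heinrich and Kahn [6] showed that the minimax Wasserstein rate is $n^{-1/(4k-2)}$, correcting Chen [2]. Wu and Yang [13] attained this rate by a method of moments. These are the closest earlier results.

Comte, Dedecker and Taupin [3] and Kulik [7] treat deconvolution with a dependent signal and independent errors. Gassiat and Gautherat [4] give limit theorems for blind deconvolution with discrete input. Higher cumulants have long been used against coloured Gaussian noise; see, for example, [12]. We know of no published minimax rate for finite $F$ in (1.2) with correlated errors.

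Our main result gives the exact exponent when the spectral density of $Z$ is known and has finitely many zeros of a common order $2d$, with $d\le1$ if $k=2$. A simple case shows what can happen. Let $k=2$ and $Z_i=(e_i+te_{i-1})/\sqrt{1+t^2}$, with i.i.d. standard normal $e_i$. The observations are 1-dependent, and their marginal law does not depend on $t$. Yet, up to factors $n^{o(1)}$, the minimax rate is
$$n^{-1/6}\ \text{ if }|t|\ne1,\qquad n^{-1/4}\ \text{ if }t=1,\qquad n^{-1/2}\ \text{ if }t=-1.$$

Section 2 fixes notation and reviews the independent case. Section 3 contains the minimax bounds, a lower bound for PR, and examples. Section 4 specializes to the dependence classes of [5], and Section 5 discusses what remains open. Deferred proofs are in the Appendix.

## 2. Preliminaries and the independent case

Fix $k\ge2$, and let $\mathcal F_k$ be the set of laws on $[-1,1]$ with at most $k$ atoms. We identify a law with its distribution function and put
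$$W_1(F,F')=\int|F(x)-F'(x)|\,dx,\qquad R_n=\inf_{\hat F}\sup_{F\in\mathcal F_k}E_FW_1(\hat F,F).$$
The infimum is over all estimators based on (1.2), possibly randomized.

Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ use normalized Lebesgue measure. The sequence $Z$ has positive variance and a known spectral density $s$, so that $\operatorname{Cov}(Z_0,Z_h)=\int e^{\mathrm ih\lambda}s(\lambda)$. For a finitely supported sequence $a$, write $\hat a(\lambda)=\sum_h a_he^{\mathrm ih\lambda}$. Positive constants $c,C$ may depend on $k$, $s$ and other fixed parameters, but not on $n$ or $F$. Bounds are asserted for large $n$.

For a law $F$, let $\kappa_j(F)$ be its $j$th cumulant, $\mu_j(F)$ its $j$th central moment, and $H(F)$ the diameter of its support. Put $\rho(F)=\mu_{2k-2}(F)^{1/(2k-2)}$, so that $\rho(F)\le H(F)$.

The independent theory rests on comparing moments. Part (i) below is due to Wu and Yang [13]. Part (ii) is a scale-free variant, which we prove by their interpolation method.

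**Lemma 1.** *Let $F$ and $F'$ have at most $k$ atoms each.*

(i) *If both lie on $[-1,1]$ and their first $2k-1$ moments differ by at most $\zeta$, then $W_1(F,F')\le C\zeta^{1/(2k-1)}$.*

(ii) *Let both be centred laws on $\mathbb R$. Put $\rho=\max\{\rho(F),\rho(F')\}$ and $H=\max\{H(F),H(F')\}$. If*
$$|\kappa_j(F)-\kappa_j(F')|\le\zeta\rho^j\quad(2\le j\le2k-2),\qquad|\kappa_{2k-1}(F)-\kappa_{2k-1}(F')|\le\zeta\rho^{2k-2}H,$$
*then $W_1(F,F')\le C\rho\,\zeta^{1/(2k-3)}$.*

The proof is in Appendix A.1. We also need a variance bound.

**Lemma 2.** *Let $Y_t,Y_t'$ be two moving averages of $X$ over a common window of length $\ell\le n/2$. Suppose that their Gaussian parts have spectral densities at most $C\ell$. Let $\hat U$ be the average of $g(Y_t,Y'_t)$ over all windows in the sample, where $g$ is a monomial of degree at most $m$. Then*
$$\operatorname{Var}\hat U\le C\frac{\ell}{n}\big(1+E|Y_t|^{2m}+E|Y'_t|^{2m}\big).$$

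*Proof.* By independence and Jensen's inequality, $\operatorname{Var}\hat U\le E\operatorname{Var}(\hat U\mid Z)+E\operatorname{Var}(\hat U\mid\theta)$. Given $Z$, disjoint windows are independent, so the first term is at most $C(\ell/n)Eg^2$. The Gaussian part of $(Y_t,Y'_t)_t$ has a covariance matrix of norm at most $C\ell$. The Gaussian Poincaré inequality therefore bounds the second term by $C(\ell/n)E|\nabla g|^2$. ∎

**Proposition 1.** *If $s$ is bounded, then $R_n\le Cn^{-1/(4k-2)}$. If $\inf s>0$, then $R_n\ge cn^{-1/(4k-2)}$.*

*Proof.* By Lemma 2 with $\ell=1$, the moments of $X_1$ can be estimated with error of order $n^{-1/2}$, and hence so can those of $F$. Project these estimates onto the moment vectors of $\mathcal F_k$ and apply Lemma 1(i).

If $s\ge c$, we can simulate (1.2) from data with i.i.d. $N(0,c)$ errors by adding an independent Gaussian sequence with spectral density $s-c$. For i.i.d. Gaussian errors the minimax risk is at least $cn^{-1/(4k-2)}$ [6, 13]. ∎

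This simulation fails when $s$ has a zero. If the atoms of $F$ are close together, a filter tuned to the zero removes enough noise to reveal the cumulants of $F$. If they are spread out, the randomness of the other $\theta_i$ should mask any single $\theta_j$. The difficulty in proving this is that the $\theta_i$ are discrete, and may even lie on a lattice.

Our contributions are as follows.

1. We bound the total variation distance between two processes of the form (1.2), using an approximate integration by parts in the discrete variables.
2. We construct an estimator that attains the resulting exponent over all of $\mathcal F_k$.
3. We show that PR with a smooth start and square summable weights has a strictly worse exponent.

## 3. Main results

Let $\Lambda=-\Lambda$ be a finite nonempty subset of $\mathbb T$, let $|\lambda|_\Lambda$ be the distance from $\lambda$ to $\Lambda$, and let $d>0$. We use the following conditions.

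- **C1.** $s(\lambda)\ge c|\lambda|_\Lambda^{2d}$ for all $\lambda$.
- **C2.** $s(\lambda)\le C|\lambda|_\Lambda^{2d}$ for all $\lambda$.
- **C3.** Either $k\ge3$ or $d\le1$.

Put $\chi=0$ if $\lambda_1+\dots+\lambda_{2k-1}=0$ in $\mathbb T$ for some $\lambda_j\in\Lambda$, not necessarily distinct. Otherwise put $\chi=1$. Define
$$\beta=\max\Big\{4k-6,\ \min\Big\{4k-2,\ 2\chi+\frac{2k-2}{d}\Big\}\Big\}.\tag{3.1}$$
If $k\ge3$ and $d\ge1$, then $\beta=4k-6$ for every $\Lambda$.

**Theorem 3.1.** *Under* C1 *and* C3, *$R_n\ge c_\varepsilon n^{-1/\beta-\varepsilon}$ for every $\varepsilon>0$.*

**Theorem 3.2.** *Under* C2 *and* C3, *$R_n\le C\sqrt{\log n}\;n^{-1/\beta}$.*

Thus C1–C3 give $R_n=n^{-1/\beta+o(1)}$. Theorem 3.2 is proved in Appendix A.3.

*Proof of Theorem 3.1.*

**Rescaling.** C1 remains true when $d$ is increased. Until the last step, let $d\ne1/2$ be any exponent for which it holds. Fix $A>0$, and fix $\alpha\ge1$ with $2d\alpha>1$. Let $L$ be a large integer with $n\le L^A$, and put
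$$K=L^d,\qquad\eta=L^{-\min(d,1/2)}.$$
Let $\xi_j=K\theta_j$ have a centred law $G$ on $[-2,2]$, with variance $\sigma^2\ge1/3$ and characteristic function $\phi$. Constants below are uniform in $L$, $n$, $G$ and the site $j$.

Extend $u\in\mathbb R^n$ by zero to $\mathbb Z$. The characteristic function of $KX$ is
$$\Phi(u)=\Gamma(u)\prod_j\phi(u_j),\qquad\Gamma(u)=Ee^{\mathrm iK\langle u,Z\rangle}.$$
If $f(u)$ is the Fourier transform of a complex measure on $\mathbb R^n$, let $\|f\|$ be the total variation norm of that measure. This norm is submultiplicative, and characteristic functions have norm one.

**Shares and scores.** Choose a prime $q_0$ such that $q(\lambda-\lambda')\ne0$ in $\mathbb T$ for every power $q$ of $q_0$ and all distinct $\lambda,\lambda'\in\Lambda$. Every sufficiently large prime has this property. A *share* is a function
$$\Psi(u)=\Gamma(u)^{1/q}\prod_{j\in\mathcal A}\phi(u_j),$$
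where $q$ is a fixed power of $q_0$ and $\mathcal A$ is a residue class modulo $q$. It is the characteristic function of $(\xi_j1_{\mathcal A}(j)+q^{-1/2}KZ_j)_{1\le j\le n}$. By refining the modulus, any share, including $\Phi$, splits into a product of as many shares as we need. Unused factors are characteristic functions and are left as they are.

If $\Psi$ is the characteristic function of $Y$, and $S$ is a random variable on the same space, write $\Psi[S](u)=E[Se^{\mathrm i\langle u,Y\rangle}]$. We call $S$ a *score*. We have $\|\Psi[S]\|\le E|S|$. Also $\Psi[S]\,\Psi'[S']=(\Psi\Psi')[SS']$, where the two pairs are realized independently.

A field $(S_j)_{j\in\mathbb Z}$ of scores is *dominated* by a function $\omega\ge0$ on $\mathbb T$ if
$$E\Big|\sum_jx_jS_j\Big|^2\le\int|\hat x|^2\omega$$
for all finitely supported complex $x$. It is *small* if we can take $\omega\le C$ with $\int\omega^\alpha\le C/L$. The following operations preserve smallness:

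- adding two fields, or conditioning on $Y$;
- applying a filter of bounded $\ell^1$ norm;
- restricting to a residue class of fixed modulus, since its indicator is a finite combination of characters, each of which translates $\omega$;
- multiplying two independent fields site by site.

For the last operation, the Schur product theorem shows that the product is dominated by $\omega*\omega'$.

We use two identities. First, let $v$ be a real filter such that $|\hat v|^2/s$ is integrable. The closed linear span of $Z$ contains a stationary sequence $g_j$ with $\operatorname{Cov}(g_j,q^{-1/2}KZ_{j+h})=v_h$. Gaussian integration by parts gives
$$\sum_hv_hu_{j+h}\,\Psi=\Psi[-\mathrm ig_j],\qquad g\text{ is dominated by }\frac{q|\hat v|^2}{K^2s}.\tag{3.2}$$

Second, let $\nu$ be a complex measure of bounded norm on $[-2,2]$. Let $c_l$ be the Taylor coefficients at zero of $\hat\nu/\phi$. For fixed $M$,
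$$\hat\nu(y)=\phi(y)\sum_{l=0}^Mc_ly^l+y^{M+1}\hat\varsigma(y),\tag{3.3}$$
where $\varsigma$ is a measure of norm at most $C$, and $|c_l|\le C\max_{j\le l}|\int x^jd\nu|$. To see this, expand $\hat\nu(y)$ and each $y^l\phi(y)$ to order $M$, using Taylor's formula with integral remainder for $e^{\mathrm iyx}$. The polynomial parts cancel. Each remainder is $y^{M+1}$ times the transform of a measure of bounded norm. This is a Fourier form of the expansions used in Stein's method [1].

The next lemma is the main step. As in Malliavin calculus, it replaces a derivative by a score. Its proof is in Appendix A.2.

**Lemma 3.** *Let $\Psi$ be a share.*

(a) *$\|u_j\Psi\|\le C\eta$ for all $j$.*

(b) *For each fixed $M$ there is a small field $S$ such that $\|u_j\Psi-\Psi[S_j]\|\le C\eta^M$ for all $j$.*

Split $\Psi$ into at least $l$ shares and replace one factor at a time. By (a) and (b), there are independent small fields $S^1,\dots,S^l$ such that
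$$\big\|u_{j_1}\cdots u_{j_l}\Psi-\Psi[S^1_{j_1}\cdots S^l_{j_l}]\big\|\le C\eta^{M+l-1}.\tag{3.4}$$

**Comparing two laws.** Let $G_0,G_1$ be laws as above with at most $k$ atoms. Put $\nu=G_1-G_0$ and $G_t=G_0+t\nu$, with corresponding $\phi_t$ and $\Phi_t$. Le Cam's two-point inequality gives
$$R_n\ge\frac{W_1(G_0,G_1)}{4K}\quad\text{if}\quad\sup_{0\le t\le1}\|\partial_t\Phi_t\|\le1.\tag{3.5}$$
We have $\partial_t\Phi_t=\sum_{j=1}^n\hat\nu(u_j)\,\Gamma\prod_{i\ne j}\phi_t(u_i)$. Apply (3.3) to $\hat\nu(u_j)$. The function $\Gamma\prod_{i\ne j}\phi_t(u_i)$ contains $M+1$ shares that avoid $j$. By Lemma 3(a), the remainders therefore contribute at most $Cn\eta^{M+1}$.

Fix $M\ge2k+1$ so large that $n\eta^M\to0$. Then, uniformly in $t$,
$$\|\partial_t\Phi_t\|\le\sum_{l=2}^M|c_l|T_l+o(1),\qquad T_l=\Big\|\sum_{j=1}^nu_j^l\,\Phi_t\Big\|.\tag{3.6}$$
Let $\omega_1,\dots,\omega_l$ dominate the small fields in (3.4). Then
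$$T_l\le\big(n\|\omega_1*\dots*\omega_l\|_\infty\big)^{1/2}+o(1).\tag{3.7}$$
The convolution is always bounded by $C$. Young's inequality gives more:
$$\|\omega_1*\dots*\omega_l\|_\infty\le\prod_{i=1}^l\|\omega_i\|_{l/(l-1)}\le CL^{-(l-1)}\quad\text{if }\ \frac l{l-1}\ge\alpha.\tag{3.8}$$

As in [13], we obtain the two laws by quadrature. For $r\ge2$, let $U_r$ follow the $r$-point Gauss quadrature rule of the density $\frac12+\frac14P_{2r-1}$ on $[-1,1]$, where $P_{2r-1}$ is the Legendre polynomial. The first $2r-2$ moments of $U_r$ are those of the uniform law, while $EU_r^{2r-1}\ne0$. Thus $U_r$ and $-U_r$ have different laws with the same first $2r-2$ moments.

**Two clusters.** Let $k\ge3$ and $d\ge1$, and take $\alpha=1$. Following the local configurations of [6], let $G_0,G_1$ be the laws
$$\tfrac12\delta_{-1}+\tfrac12\mathcal L(1\pm\epsilon U_{k-1}).$$
Then $W_1(G_0,G_1)\ge c\epsilon$ and $|c_l|\le C\epsilon^{2k-3}$. By (3.6) and (3.7),
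$$\|\partial_t\Phi_t\|\le C\sqrt n\,\epsilon^{2k-3}+o(1).$$
Take $L=\lceil n^{1/A}\rceil$, and let $\epsilon$ be a small multiple of $n^{-1/(4k-6)}$. Then (3.5) gives, for every $A$,
$$R_n\ge c_An^{-1/(4k-6)-d/A}.\tag{3.9}$$

**One cluster.** Let $d>(k-1)/(2k-1)$. Put $m=2k-1$ and $\alpha=m/(m-1)$, so that $2d\alpha>1$. Let $G_0,G_1$ be the laws of $U_k$ and $-U_k$. Then $c_l=0$ for $l<m$.

For $l\ge m$, apply (3.8) to the first $m$ factors in (3.7). This gives $T_l\le C\sqrt n\,L^{-(k-1)}+o(1)$. Taking $L$ to be a large multiple of $n^{1/(2k-2)}$, we obtain
$$R_n\ge cn^{-d/(2k-2)}.\tag{3.10}$$

**One cluster when $\chi=1$.** Let $1/2<d\le1$ and $\alpha=1$, and keep the same two laws. The function $\hat\nu$ is odd and $\phi_t(y)=1+O(y^2)$, so $c_{m+1}=0$. For $l\ge m+2$, (3.8) gives $T_l\le C\sqrt n\,L^{-k}+o(1)$. It remains to improve the bound on $T_m$.

Let $B(z)=\prod_{\lambda\in\Lambda}(z-e^{\mathrm i\lambda})=\sum_hv_hz^h$. Since $\chi=1$, the polynomials $B(z_1),\dots,B(z_m)$ and $z_1\cdots z_m-1$ have no common zero. By Hilbert's Nullstellensatz there are polynomials $Q_i$ with
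$$1=\sum_{i=1}^mQ_i\,B(z_i)+Q_0\,(z_1\cdots z_m-1).$$
Apply the linear map
$$z_1^{h_1}\cdots z_m^{h_m}\mapsto\sum_{j\in\mathbb Z}u_{j+h_1}\cdots u_{j+h_m},$$
which annihilates the last term. It follows that $\sum_ju_j^m$ is a fixed finite linear combination of sums
$$\sum_j\Big(\sum_hv_hu_{j+h}\Big)u_{j+h_2}\cdots u_{j+h_m},$$
each with $O(n)$ nonzero terms.

Use one share and (3.2) for the bracket. Since $d\le1$, we have $|\hat v|^2\le Cs$, so its score is dominated by the constant $CK^{-2}$. Use (3.4) on another share for the remaining $m-1$ factors. Their dominating functions have integrals at most $C/L$. The product is therefore dominated by $CK^{-2}L^{-(m-1)}$, and
$$T_m\le C\sqrt n\,L^{-d-(k-1)}+o(1).$$
This also bounds the terms with $l\ge m+2$, because $d\le1$. Taking $L$ to be a large multiple of $n^{1/(2d+2k-2)}$ yields
$$R_n\ge cn^{-d/(2d+2k-2)}.\tag{3.11}$$

**Combining the bounds.** Return to the given $d$. If $k\ge3$, use (3.9) with $\max(d,1)$ and large $A$. This proves the theorem whenever $k\ge3$ and $\beta=4k-6$.

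In every other case allowed by C3, we have $d\le1$ and $\beta=\min\{4k-2,\,2\chi+(2k-2)/d\}$. If $\chi=0$, use (3.10) with exponents decreasing to $\max\{d,(k-1)/(2k-1)\}$. If $\chi=1$, use (3.11) with $d$ itself when $d>1/2$, and with exponents decreasing to $1/2$ otherwise. ∎

### 3.1. Convergence rate of the recursive algorithm

Run (1.1) on $[-1,1]$ with the kernel $N(\theta,\operatorname{Var}Z_0)$, and let $F_n$ be the law with density $f_n$. This is how PR is used for unknown atoms in Example 4(a) of [5].

**Theorem 3.3.** *Let $\log f_0\in C^{2k}[-1,1]$. Let the weights be deterministic with $\sup_iw_i<1$, and put $a_n=\sum_{i\le n}w_i$. For every spectral density $s$,*
$$\sup_{F\in\mathcal F_k}E_FW_1(F_n,F)\ge c(1+a_n)^{-1/(2k)}.$$
*In particular, if $\sum w_i^2<\infty$, the worst-case risk is at least $cn^{-1/(4k)}$.*

*Proof.* Write $\log f_n=\log f_0+\sum_i\log(1-w_i+w_ir_i)$, where $r_i(\theta)$ is $p(X_i\mid\theta)$ divided by the integral in (1.1). That integral is at least $\min_{|t|\le1}p(X_i\mid t)$. Hence $r_i$ and its first $2k$ derivatives are bounded by $Ce^{C|X_i|}$. By the chain rule, $D_n=\sup|(\log f_n)^{(2k)}|$ satisfies $E_FD_n\le C(1+a_n)$.

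Let $F$ be uniform on $\{2\epsilon,4\epsilon,\dots,2k\epsilon\}$, with $\epsilon$ small. For $1\le l\le2k+1$, let $I_l$ be the open interval of length $\epsilon$ centred at $l\epsilon$. Suppose that $W_1(F_n,F)\le\epsilon/(8k)$. Markov's inequality for an optimal coupling gives $F_n(I_l)\ge3/(4k)$ for even $l$ and $F_n(I_l)\le1/(4k)$ for odd $l$.

So there are points $x_l\in I_l$ at which $\log f_n-\log\{\sqrt3/(4k\epsilon)\}$ alternates in sign and has modulus at least $\frac12\log3$. All terms of the divided difference on these $2k+1$ points have the same sign, which forces $D_n\ge c\epsilon^{-2k}$. This event has probability at most $1/2$ when $\epsilon$ is a small multiple of $(1+a_n)^{-1/(2k)}$.

Finally, square summability gives $a_n\le C\sqrt n$. ∎

The last case includes every weight sequence allowed in [5]. Since $\beta\le4k-2<4k$, PR is then not minimax under C2 and C3.

### 3.2. Examples

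*Example 1. Fractional differencing.* Let $s(\lambda)=|1-e^{\mathrm i\lambda}|^{2d}$, so that $\Lambda=\{0\}$ and $\chi=0$. Then $\beta=4k-2$ for $d\le(k-1)/(2k-1)$. Beyond that point $\beta=(2k-2)/d$, until it reaches $4k-6$ at $d=(k-1)/(2k-3)$. The improvement begins strictly below $d=1/2$. There $1/s$ is still integrable, so by Kolmogorov's interpolation formula no error term is determined by the others.

*Example 2. Cyclical errors.* Let $\Lambda=\{\pm\lambda_0\}$. Then $\chi=0$ exactly when $e^{\mathrm i\lambda_0}$ is a root of unity of odd order at most $2k-1$. Take $k=3$ and $s(\lambda)=|\cos\lambda-\cos\lambda_0|$, so that $d=1/2$. The rate is $n^{-1/8+o(1)}$ for $\lambda_0=2\pi/5$, but $n^{-1/10+o(1)}$ for $\lambda_0=2\pi/7$.

*Example 3. AR(1) errors.* The autoregressions in [5] have bounded spectral densities that are bounded away from zero. By Proposition 1, $R_n\asymp n^{-1/(4k-2)}$ for every fixed coefficient in $(-1,1)$.

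## 4. $M$-dependent and geometrically dependent errors

The dependence condition of Guha and Roy is
$$\sup_iE\,D_{\chi^2}\big(\mathcal L(X_{i+h}\mid X_1,\dots,X_i)\,\big\|\,\mathcal L(X_{i+h})\big)\le c_0^2\rho_0^{2h},\qquad0<\rho_0<1,\tag{4.1}$$
where $D_{\chi^2}$ is the chi-square divergence. Within this class, only two exponents occur when $k\ge3$.

**Theorem 4.1.** *In model (1.2), suppose that $Z$ is $M$-dependent, or that (4.1) holds for some $F\in\mathcal F_k$. Then $s$ has a real-analytic version, and the following hold.*

(i) *If $s$ has no zero, then $R_n\asymp n^{-1/(4k-2)}$.*

(ii) *If $s$ has a zero and $k\ge3$, then $R_n=n^{-1/(4k-6)+o(1)}$, whatever the number, positions and orders of the zeros.*

(iii) *Let $k=2$, and suppose that $s$ has zeros, with $s''>0$ at each. If three zeros, not necessarily distinct, sum to $0$ in $\mathbb T$, then $R_n=n^{-1/2+o(1)}$. Otherwise $R_n=n^{-1/4+o(1)}$.*

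*Proof.* For $h\ge1$ we have $\operatorname{Cov}(Z_1,Z_{1+h})=\operatorname{Cov}(X_1,X_{1+h})$. Under (4.1), two applications of the Cauchy–Schwarz inequality bound its modulus by $c_0\rho_0^h\operatorname{Var}X_1$. Under $M$-dependence it vanishes for $h>M$.

In both cases $s$ is analytic, nonnegative and not identically zero. Its zero set $\Lambda$ is therefore finite and symmetric, and each zero has even order.

If $\Lambda$ is empty, apply Proposition 1. Otherwise C2 holds with $d=1$, and C1 holds with some integer $d\ge1$. For $k\ge3$, both values give $\beta=4k-6$. In case (iii), both conditions hold with $d=1$, and $\beta=2+2\chi$. ∎

Parts (i) and (iii) give the three moving average rates stated in the introduction.

## 5. Discussion

The results of [5] show that PR tolerates dependence. In model (1.2), dependence can also carry enough information to change the minimax exponent. Formula (3.1) measures this gain, and Theorem 3.3 shows that the usual recursion cannot attain it.

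Several questions remain open. Our bounds determine the exponent, but not possible logarithmic factors. The case $k=2$, $d>1$ is not covered by (3.1). Our estimator needs $s$ to be known, and we have not studied its computation. Finally, we have not treated mixing distributions with infinite support, or the rate for the marginal density, which is the loss in the rate theorems of [5].

## A. Appendix

### A.1. Proof of Lemma 1

Consider a gap of length $g$ between consecutive points of the union of the two supports. Let $x_*$ be its midpoint and $\pi=|F(x_*)-F'(x_*)|$. There are at most $2k-1$ gaps, so it suffices to bound $\pi g$.

List the support points as $y_0,\dots,y_N$, with $N\le2k-1$, so that $d_j=|y_j-x_*|$ is nondecreasing. Then $d_j\ge g/2$.

Every divided difference of $1_{(-\infty,x_*]}$ on $b+1$ of these points has modulus at most $2^b/(d_1\cdots d_b)$. Indeed, for $b\ge1$ it vanishes unless the points lie on both sides of $x_*$. In that case their range is at least $d_b$, and the usual recursion gives the bound by induction.

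The coefficient of $(x-x_*)^j$ in $\prod_{i<b}(x-y_i)$ has modulus at most $2^bd_{j+1}\cdots d_b$. Integrating Newton's interpolation formula for the indicator therefore gives
$$\pi\le C\sum_{j=1}^N\frac{\big|\int(x-x_*)^j\,d(F-F')\big|}{d_1\cdots d_j}.\tag{A.1}$$
In case (i), this yields $\pi g^{2k-1}\le C\zeta$. Since $\pi\le1$, the claim follows.

In case (ii) we may scale so that $\rho=1$, and hence $H\ge1$. Since $W_1(F,F')\le2$, we may assume that $\zeta$ is small. Cumulants up to order $2k-2$ are bounded. So the moments of those orders differ by at most $C\zeta$, and the moments of order $2k-1$ differ by at most $C\zeta H$. In particular, both supports have diameter at least $1/2$.

Put $R=1+|x_*|$. The numerator in (A.1) vanishes for $j=1$. For $j\ge2$ it is at most $C\zeta(R^{j-2}+H1_{\{j=2k-1\}})$.

Any $2k-1$ of the points contain the whole support of one of the laws. That law is centred and has diameter at least $1/2$. Hence
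$$d_j\ge\max(|x_*|,1/4)\ge R/5\qquad\text{for }j\ge2k-2.$$
Also $d_{2k-1}\ge H/2$ if $N=2k-1$. Thus (A.1) gives
$$\pi\le C\zeta R^{-2}(R/g)^j\quad\text{for some }1\le j\le2k-3.$$
By Chebyshev's inequality, $\pi\le4R^{-2}$. Therefore $(\pi g)^j\le C\zeta R^{-1}(\pi R)^{j-1}\le C\zeta$, which proves (ii). ∎

### A.2. Proof of Lemma 3

**Reproducing filters.** Fix a power $q$ of $q_0$. Let $I$ be the intersection of a residue class modulo $q$ with $L$ consecutive integers in $[-2L,2L]$. We claim that there is a real filter $a$ supported on $I$ with
$$|a_h|\le C/L,\qquad|1-\hat a|^2\le C\min(1,K^2s).\tag{A.2}$$

Let $D=\lceil d\rceil$, and consider the equations
$$\sum_{h\in I}a_h(h/L)^re^{\mathrm ih\lambda}=1_{\{r=0\}},\qquad0\le r<D,\quad\lambda\in\Lambda.$$
Divide their Gram matrix by $L$. Entries with $\lambda\ne\lambda'$ are $O(1/L)$ by summation by parts, because $q(\lambda-\lambda')\ne0$. The other entries are $q^{-1}\int x^{r+r'}dx+O(1/L)$, where the integral is over a bounded interval of length one. The matrix therefore has a uniformly bounded inverse.

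Hence the solution of minimal norm has $|a_h|\le C/L$. Its real part is also a solution, since $\Lambda=-\Lambda$. Now $1-\hat a$ vanishes to order $D$ on $\Lambda$, and its $D$th derivative is $O(L^D)$. So $|1-\hat a|\le C\min(1,L|\lambda|_\Lambda)^d$, and C1 gives (A.2).

**The basic identity.** Let $\Psi$ be a share with class $\mathcal A$. Choose $a$ so that $j+h\in\mathcal A$ on its support. Write
$$u_j=\Big(u_j-\sum_ha_hu_{j+h}\Big)+\sum_ha_hu_{j+h}.$$
Apply (3.2) to the bracket. For the other terms, apply (3.3) with $\nu(dx)=-\mathrm ix\,G(dx)/\sigma^2$, for which $c_0=0$ and $c_1=1$. We obtain
$$u_j\Psi=\Psi[V_j]-\sum_ha_h\Big\{\sum_{l=2}^Mc_lu_{j+h}^l\Psi+u_{j+h}^{M+1}\mathcal E_{j+h}\Big\},\tag{A.3}$$
where
$$V_j=-\mathrm ig_j-\mathrm i\sigma^{-2}\sum_ha_h\xi_{j+h}.$$
Here $\mathcal E_i$ is $\Psi$ with the factor $\phi(u_i)$ replaced by $\hat\varsigma(u_i)$, so $\|\mathcal E_i\|\le C$.

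For a fixed filter, the field $V$ is dominated by $C(1+L|\lambda|_\Lambda)^{-2d}+C|\hat a|^2$. It is small, because $2d\alpha>1$, $|\hat a|\le C$ and $\int|\hat a|^2\le C/L$. If $d>1/2$, then also $E|V_j|^2\le C/L$.

**Proof of (a).** If $d<1/2$, then $1/s$ is integrable, and (3.2) gives $\|u_j\Psi\|\le C/K=C\eta$.

Now let $d>1/2$, so that $\eta=L^{-1/2}$. We add white noise on a window, and then remove it by Richardson extrapolation. Put
$$J_b=\{bL+1,\dots,(b+1)L\},\qquad\mathcal H_b(u)=\exp\Big(-\frac\eta2\sum_{i\in J_b}u_i^2\Big).$$
The next three bounds hold for every share $\Psi$, every fixed $\gamma>0$, and all $j\in J_{b'}$ with $|b-b'|\le1$.

First choose a filter with $j+h\in J_b$ on its support. By (3.2),
$$\Big\|\Big(u_j-\sum_h a_hu_{j+h}\Big)\Psi\Big\|\le C\eta.$$
Gaussian integration by parts in the white noise gives $\|\sum_h a_hu_{j+h}\mathcal H_b^\gamma\|\le C\|a\|_2/\sqrt\eta$. Since $\|a\|_2\le C\eta$,
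$$\|u_j\Psi\mathcal H_b^\gamma\|\le C\sqrt\eta.\tag{A.4}$$

Next split $\Psi$. Apply (A.3) with $M=1$ to one share, again with $j+h\in J_b$ on the support of the filter. The score term has norm at most $C\eta$. Each remainder contains $u_{j+h}^2$, which we bound by using (A.4) twice, with two further shares and two factors $\mathcal H_b^{\gamma/2}$. This improves (A.4) to
$$\|u_j\Psi\mathcal H_b^\gamma\|\le C\eta.\tag{A.5}$$

We have $1-\mathcal H_{b'}=\frac\eta2\sum_{i\in J_{b'}}u_i^2\int_0^1\mathcal H_{b'}^t\,dt$. Two uses of (A.5) therefore give
$$\|(1-\mathcal H_{b'})\Psi\mathcal H_b^\gamma\|\le CL\eta^3=C\eta.\tag{A.6}$$

We now move the window. For fixed $N\ge2$,
$$(1-\mathcal H_b)^N-(1-\mathcal H_{b+1})^N=(\mathcal H_{b+1}-\mathcal H_b)\sum_{r=0}^{N-1}(1-\mathcal H_b)^r(1-\mathcal H_{b+1})^{N-1-r}.$$
Every term on the right has a factor $\mathcal H_b$ or $\mathcal H_{b+1}$. Split that factor and $\Psi$ into $N-1$ parts, and apply (A.6) to each. The displayed difference, multiplied by $\Psi$, then has norm at most $C\eta^{N-1}$.

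Once $J_b$ lies outside $\{1,\dots,n\}$, we have $\mathcal H_b=1$. Summing the differences gives, for all $b$,
$$\|(1-\mathcal H_b)^N\Psi\|\le Cn\eta^{N-1}.\tag{A.7}$$

We also need a crude bound. For $x\in\mathbb R^n$ we have $|\hat x|^2\le n\|x\|_2^2$. So for small $c$, at least half of $\int|\hat x|^2$ comes from the set $|\lambda|_\Lambda\ge c/n$. By C1, the covariance matrix of $(Z_1,\dots,Z_n)$ has least eigenvalue at least $cn^{-2d}$. Gaussian integration by parts then gives $\|u_j\Psi\|\le Cn^d$.

Finally, for $j\in J_b$, write
$$u_j\Psi=u_j\Psi(1-\mathcal H_b)^N+u_j\Psi\mathcal H_b\sum_{r<N}(1-\mathcal H_b)^r.$$
After splitting $\Psi$, the crude bound and (A.7) show that the first term has norm at most $Cn^{d+1}\eta^{N-1}$. Since $n\le L^A$, this is at most $C\eta$ for a large fixed $N$. The second term has norm at most $C\eta$ by (A.5). This proves (a).

**Proof of (b).** We use induction on $M$, for all shares at once. For $M=1$, take $S=0$ and use (a).

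Assume the claim for $M$, so that (3.4) holds for this $M$. Split off two shares $\Psi'$ and $\Psi''$ from $\Psi$. Apply (A.3) to $\Psi'$, with a filter that depends only on the residue of $j$ modulo the modulus of $\Psi'$. Then multiply by $\Psi''$.

By (a) and splitting, $\|u_i^{M+1}\Psi''\|\le C\eta^{M+1}$. By (3.4), for each $2\le l\le M$ there is a small field $S^{(l)}$ with
$$\|u_i^l\Psi''-\Psi''[S_i^{(l)}]\|\le C\eta^{M+1}.$$
Since $\sum_h|a_h|\le C$, the field
$$S_j=V_j-\sum_ha_h\sum_{l=2}^Mc_lS^{(l)}_{j+h}$$
satisfies $\|u_j\Psi-\Psi[S_j]\|\le C\eta^{M+1}$. It is built from small fields by filtering, restriction to residue classes and finite sums. Hence it is small. ∎

### A.3. Proof of Theorem 3.2

If $d>1$, then $k\ge3$, and replacing $d$ by $1$ preserves both C2 and $\beta$. So assume $d\le1$. If $\beta=4k-2$, apply Proposition 1. Otherwise put
$$b=\chi+\frac{k-1}d,\qquad r=n^{-1/\beta},\qquad\delta=n^{-1/2}=r^{\max(2k-3,\,b)}.$$

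**The filters.** Let $\varrho$ range over the grid $\{r,2r,4r,\dots\}\cap[r,4]$. Put $\ell=\ell_0\lceil\varrho^{-1/d}\rceil$ and $\tau=\varrho\sqrt\ell$, where $\ell_0$ is a large fixed integer. Then $\ell\asymp\varrho^{-1/d}$ and $\ell\le C\sqrt n$.

With $\psi(x)=\min(x,1-x)$, define the real sequence
$$v_j=\psi(j/\ell)\sum_{\lambda\in\Lambda}e^{\mathrm ij\lambda},\qquad1\le j\le\ell.$$
Summing by parts twice gives $|\hat v(\lambda)|\le C\ell(1+\ell|\lambda|_\Lambda)^{-2}$. Also, as $\ell\to\infty$,
$$\frac1\ell\sum_jv_j^m\to\#\Big\{(\lambda_1,\dots,\lambda_m)\in\Lambda^m:\sum_i\lambda_i=0\Big\}\int_0^1\psi^m.$$
The limit is positive for even $m$. It is positive for $m=2k-1$ if $\chi=0$.

Let $a$ be the concatenation $(2v,-v,-v)$. If $\chi=0$, put $a'=a$. If $\chi=1$, put $a'=\varrho\,(2\cdot\mathbf 1,-\mathbf 1,-\mathbf 1)$, where $\mathbf 1$ has length $\ell$. Both filters have bounded entries and sum to zero. For $\ell_0$ large,
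$$\sum_ja_j^{2k-2}\ge c\ell,\qquad\sum_ja_j^{2k-2}a'_j\ge c\ell\varrho^\chi.\tag{A.8}$$
By C2, both filters also satisfy $\int|\hat a|^2s\le C\tau^2$ and $\sup|\hat a|^2s\le C\ell\tau^2$.

**The statistics.** Put
$$Y_t=\tau^{-1}\sum_ja_jX_{t+j},\qquad Y'_t=\tau^{-1}\sum_ja'_jX_{t+j}.$$
Let $G\in\mathcal F_k$ have $\rho(G)\le\varrho$. Under $G$, these variables are centred and have bounded variance. Rosenthal's inequality gives
$$E_G|Y_t|^{2m}+E_G|Y'_t|^{2m}\le C\big(1+\ell\tau^{-2m}\mu_{2m}(G)\big).$$
In particular, their joint moments of degree at most $2k-2$ are bounded.

For $m\in\{2k-2,2k-1\}$ we have $\mu_{2m}(G)\le C\varrho^{2k-2}H(G)^2$. By Lemma 2, the sample average of any monomial in $(Y_t,Y'_t)$ of degree at most $m$ has standard deviation at most $Ce_m(\varrho,G)$, where
$$e_m(\varrho,G)=\delta\big\{\sqrt\ell+\ell\tau^{-m}\varrho^{k-1}H(G)\big\}.$$

**The estimator.** For $G\in\mathcal F_k$, let $Q(G)$ be the largest of the following ratios:

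- $|\hat U-E_G\hat U|/\delta$, where $\hat U$ is one of the first $2k-1$ sample moments of $X$;
- $|\hat U-E_G\hat U|/e_m(\varrho,G)$, where $m\in\{2k-2,2k-1\}$, $\varrho\ge\rho(G)$ is a grid point, and $\hat U$ is the average of a monomial of degree at most $m$ in the corresponding $(Y_t,Y'_t)$.

There are $O(\log n)$ ratios, so $E_FQ(F)^2\le C\log n$.

Enumerate the laws in $\mathcal F_k$ with rational atoms and masses. Let $\hat F$ be the first one whose criterion is within $1$ of the infimum over this list. Approximating the atoms and masses of $F$ shows that
$$Q(\hat F)\le D:=Q(F)+1.$$
Since $E_FD\le C\sqrt{\log n}$, it suffices to prove $W_1(\hat F,F)\le CDr$.

**Comparing cumulants.** Write $\Delta_j=|\kappa_j(\hat F)-\kappa_j(F)|$. The first group of ratios gives $\Delta_j\le CD\delta$ for $j\le2k-1$. In particular the means differ by at most $CDr$, so it suffices to compare the centred versions of the two laws.

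Let $\rho$ and $H$ be as in Lemma 1(ii) for this pair. If $\rho\le r$, the centred laws are within $2r$ of each other, and we are done. Otherwise choose a grid point $\varrho\in[\rho,2\rho]$. It enters the criteria of both laws.

Consider the cumulant of $Y_t$ of order $2k-2$, and the joint cumulant of $2k-2$ copies of $Y_t$ with $Y'_t$. In each case let $m$ be the order. Apart from a known Gaussian term when $m=2$, the cumulant equals $\kappa_m\tau^{-m}$ times the corresponding sum in (A.8).

The cumulant is also a moment of degree $m$ plus a polynomial in moments of lower degree, and the latter are bounded under both laws. Its values under $F$ and $\hat F$ therefore differ by at most $CD\{e_m(\varrho,F)+e_m(\varrho,\hat F)\}$. Using (A.8) and $\ell\asymp\varrho^{-1/d}$, we get
$$\Delta_{2k-2}\le CD\delta\big(\varrho^{2k-2-b}+\varrho^{k-1}H\big),\qquad\Delta_{2k-1}\le CD\delta\big(\varrho^{2k-1-b}+\varrho^{k-1-\chi}H\big).$$

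Since $r\le\varrho\le4$ and $\delta=r^{\max(2k-3,b)}$, we have $\delta\varrho^{-b}\le C(r/\varrho)^{2k-3}$. We also have
$$\delta\varrho^{k-1-\chi}\le Cr^{2k-3}\varrho.$$
This is immediate if $k-1-\chi\ge1$. In the remaining case, $k=2$ and $\chi=1$, it holds because $b\ge2$ and so $\delta\le r^2\le r\varrho$.

Together with $\Delta_j\le CD\delta$ for $j\le2k-3$, and $\rho\le H\le2$, these bounds verify the hypotheses of Lemma 1(ii) with $\zeta=CD(r/\rho)^{2k-3}$. The centred laws are therefore within $CD^{1/(2k-3)}r\le CDr$ of each other. ∎
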